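# Concurrent Reinforcement Learning with Aggregated States via Independent Zero-Mean Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient exploration with randomized value functions is usually credited to one of two devices. Either the noise is propagated through planning, so that an agent commits to a hypothesis, or it is made optimistic by a bonus or an ensemble. We show that neither is needed. In our algorithm, $N$ concurrent agents share a table of values for $\Gamma$ aggregated states per period. Each agent adds one independent zero-mean Gaussian to every entry, acts greedily, and uses the value it acted on in the regression target for the preceding step. The regret over $K$ episodes of length $H$ is at most
$$15\epsilon HKN+\widetilde O\big(H^2\sqrt{\Gamma KN}+H^3\Gamma(N+H)\big),$$
where $\epsilon$ is the unknown aggregation error. Transitions are arbitrary, the table starts at zero, and the memory is $O(H\Gamma)$. The rate $\sqrt{KN}$, with polynomial coefficients, persists when the noise level depends on sample counts alone. The proof shows that maximization bias makes up for the exploration lost to independent noise. In contrast, we construct a fixed finite MDP with an exact aggregation on which randomized least-squares value iteration has linear regret forever.

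## 1 Introduction

A reinforcement learning agent must often take a long sequence of unrewarding actions before it learns anything useful. Perturbing each decision independently, known as *dithering*, is the standard example of how not to do this, since the chance of completing the sequence can decay exponentially (Osband et al., 2016).

Randomized least-squares value iteration (RLSVI) avoids this decay by perturbing the data and then planning, so that one random draw shapes all the decisions of an episode. Such *commitment* is also considered essential for teams of concurrent agents (Dimakopoulou & Van Roy, 2018). Worst-case guarantees for RLSVI are known in tabular and low-rank MDPs (Russo, 2019; Zanette et al., 2020), where the function class is closed under Bellman updates.

Chen et al. (2025) ask whether randomization lets concurrent agents explore with *aggregated states*. Here the optimal action values are nearly constant on the cells of a known partition, and there is no such closure. Their algorithm adds a deterministic bonus large enough to dominate its noise, and their argument proceeds through optimism. This leaves open whether the noise itself can do the exploring.

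**Our Contributions.** We prove that it can, and that with aggregated states dithering can succeed where RLSVI fails.

Theorem 2 shows that independent zero-mean Gaussian noise gives regret $\widetilde O(H^2\sqrt{\Gamma KN})$ under exact aggregation, apart from terms logarithmic in $K$. The algorithm has no bonus, ensemble, optimistic initialization or correlated noise. To our knowledge, no polynomial worst-case bound was known for an algorithm of this kind, even for one agent in a tabular MDP. The leading term also improves on that of Dong et al. (2019) by $\sqrt H$.

Theorem 3 shows that RLSVI is not even consistent under exact aggregation. For every number of agents and every positive, nondecreasing, sublinear variance schedule, there is one MDP on which its average regret stays bounded away from zero.

**Related Work.** Sampling action values independently goes back to Dearden et al. (1998). O'Donoghue et al. (2018) set the noise level by a Bellman recursion, an idea that one of our two rules adapts. Janz et al. (2019) show that such propagation does not by itself make independent symmetric noise explore.

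Existing guarantees for randomized Q-learning take the largest of several draws or ensemble members (Tiapkin et al., 2023; Agrawal et al., 2025). The algorithm of Agrawal et al. is the closest to ours. Other bonus-free tabular methods use a shared seed (Xiong et al., 2022) or ensemble quantiles (Cassel & Rosenberg, 2026). Maximization bias is usually treated as a defect (Thrun & Schwartz, 1993), although Lan et al. (2020) observe that it can encourage exploration.

For aggregated states, Dong et al. (2019) analyze Q-learning with a bonus. We use the growing batches of Zhang et al. (2020), and the error recursion and total-variance argument of Jin et al. (2018). That a model pooled over cells can mislead is known for R-Max (Abel et al., 2018) and for offline evaluation (Jia et al., 2024).

Section 2 gives the setting, Section 3 the algorithm and upper bounds, and Section 4 the lower bound. Appendix A compares results, and Appendices B and C contain the proofs.

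## 2 Finite-Horizon Concurrent Learning

Consider a finite MDP with horizon $H$, kernels $P_h$ and deterministic rewards $r_h\in[0,1]$. Its optimal values satisfy
$$Q_h^*=r_h+P_hV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad V^*_{H+1}=0.$$
In each of $K$ episodes, $N$ agents act in independent copies of the MDP. Agent $p$ starts at $s_1^p$. The agents share information only between episodes. We write $T=KN$.

**Regret.** If agent $p$ follows policy $\pi^{kp}$ in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\sum_{p=1}^N\Big(V_1^*(s_1^p)-V_1^{\pi^{kp}}(s_1^p)\Big).$$

### 2.1 Aggregated-state Representations

**Definition 1** (Dong et al., 2019). Maps $\phi_h:\mathcal S\times\mathcal A\to[\Gamma]$ form an *$\epsilon$-error aggregation* if $\phi_h(s,a)=\phi_h(s',a')$ implies $|Q_h^*(s,a)-Q_h^*(s',a')|\le\epsilon$. The aggregation is *exact* if $\epsilon=0$.

We call an aggregated state together with its period a *cell*. A cell is *available* at $s$ if it contains some pair $(s,a)$. Pairs in one cell may have completely different transitions.

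## 3 Dithered Q-Learning Algorithm and Regret Bound

Fix $\delta\in(0,1)$ and set
$$\iota=\log(4H\Gamma T/\delta),\quad L^2=C_0\iota,\quad \kappa=\frac1{27L^2},\quad \sigma_{\max}=\frac H\kappa,\quad \beta=C_1\iota^4.$$
Here $C_0$, and then $C_1$, are sufficiently large absolute constants. Each cell $\gamma$ has a mean $\mu(\gamma)$, a noise level $\sigma(\gamma)$ and a batch size $n(\gamma)$, initially $0$, $\sigma_{\max}$ and $0$. An episode has three steps.

1. **Act.** Each agent draws independent standard Gaussians $\xi(\gamma)$ and acts greedily for the table $\mu(\gamma)+\sigma(\gamma)\xi(\gamma)$. Ties are broken by a fixed rule.

2. **Record.** Suppose an agent uses cell $\gamma$, receives reward $r$, and next uses cell $\gamma'$. Then $\gamma$ receives the sample
$$y=r+\mu(\gamma')+\sigma(\gamma')\xi(\gamma'),\qquad z=\sigma(\gamma')\big(1-\kappa\xi(\gamma')\big).$$
In the last period the sample is $(y,z)=(r,0)$.

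3. **Update.** After the episode, each cell holding more than $(1+1/H)n(\gamma)$ samples closes its batch. It sets $n=n(\gamma)$ to the number of samples, and $\mu(\gamma)$ to their mean $\operatorname{avg}y$, projected onto $[0,H]$. It sets $\sigma(\gamma)$ by one of the rules below and discards the samples.

The *propagated* rule and the *count-based* rule are
$$\sigma(\gamma)=\min\Big\{\sigma_{\max},\ (\operatorname{avg}z)^++\beta\big(\sqrt{v/n}+H/n\big)\Big\},\tag{P}$$
$$\sigma(\gamma)=\min\Big\{\sigma_{\max},\ \beta\big(\sqrt{H^5\Gamma/n}+H^3\Gamma N/n\big)\Big\}.\tag{C}$$
Here $v$ is the sum of the empirical variances of $y$ and $z$ in the batch. Rule (C) ignores $z$.

Running sums suffice for both rules, so the shared memory is $O(H\Gamma)$ numbers. The noise drawn for one period enters no other period's sampled values. The agent could equally well draw it afresh at every step.

### 3.1 Worst-case Regret Bound

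**Theorem 2.** *For every MDP and every $\epsilon$-error aggregation, with probability at least $1-\delta$, rule (P) gives*
$$\mathrm{Regret}(K)\le15\epsilon HKN+\widetilde O\big(H^2\sqrt{\Gamma KN}+H^3\Gamma(N+H)\big).\tag{1}$$
*With the same probability, rule (C) gives*
$$\mathrm{Regret}(K)\le15\epsilon HKN+\widetilde O\big(H^4\Gamma\sqrt{KN}+H^5\Gamma^2N\big).\tag{2}$$
*Here $\widetilde O$ hides absolute constants and powers of $\iota$.*

**Why dithering explores.** Suppose the optimal cell $a$ at some state is underestimated. When the agent chooses $a$, the preceding cell inherits both the error and the uncertainty of $a$. When noise makes the agent skip $a$, that uncertainty is not passed back. This loss could compound over the periods.

On precisely those occasions, however, the stored value exceeds the draw of $a$. Lemma 4 shows that, up to a negligible term,
$$\mathbb E[\text{largest draw}]-\mu(a)\ \ge\ 3\kappa\,\sigma(a)\,\mathbb P(a\text{ is skipped}).$$
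So the bias pays for the lost uncertainty whenever the error of $a$ is at most $\kappa\sigma(a)$. We prove that both rules maintain this condition. The factor $1-\kappa\xi$ in $z$ avoids passing back uncertainty that has already become bias.

The bias is essential. Suppose the target used the largest *mean* instead. In a tabular two-action combination lock, all means would stay zero until the reward was found. Every choice would be a fair coin flip, and about $2^H$ trajectories would be needed.

**Comparison with earlier worst-case regret bounds.** Take $\epsilon=0$. Dong et al. (2019) prove $\widetilde O(\sqrt{H^5\Gamma K})$ for one agent, and a lower bound of $\Omega(\sqrt{H^3\Gamma K})$. One agent can simulate $N$ agents in $KN$ episodes. Hence, up to logarithms, the leading term of (1) is optimal in $\Gamma$, $K$ and $N$, and within $\sqrt H$ of optimal overall.

Chen et al. (2025) state $\widetilde O(H^{5/2}\Gamma\sqrt{KN})$ when all data are stored and $\widetilde O(H^{5/2}\Gamma K\sqrt N)$ when one episode is stored. Bound (1) has a smaller leading term than either, and it needs no stored trajectories.

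## 4 Concurrent RLSVI and Regret Lower Bound

RLSVI recomputes all its targets from the current draw. Let $\mathcal D(\gamma)$ contain the $n(\gamma)$ transitions observed from $\gamma$ before episode $k$. Each agent independently computes, backward in the period,
$$Q(\gamma)=\frac1{n(\gamma)+\nu}\sum_{(r,s')\in\mathcal D(\gamma)}\big(r+V(s')\big)+\sqrt{\frac{\beta_k}{n(\gamma)+1}}\;\xi(\gamma),\tag{3}$$
and acts greedily. Here $V(s')$ is the largest $Q$ among the cells available at $s'$, terminal values are zero, and the first term is zero if $n(\gamma)=0$. The choice $\nu=0$ is the perturbed empirical model of Russo (2019), with data pooled within cells. The choice $\nu=1$ is the regression form of RLSVI.

**Theorem 3.** *There are an absolute constant $C$ and a finite MDP with three actions, at most four states per period, and an exact aggregation with $\Gamma=3$, with the following property. Multiply its rewards by any $\alpha\in(0,1]$. Let $\nu\in\{0,1\}$, and let $(\beta_k)$ be any nondecreasing sequence with $\beta_1\ge C\alpha^2N$. Then, with probability at least $0.9$, algorithm (3) satisfies*
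$$\mathrm{Regret}(K)\ge\frac{\alpha NK}{128}-\frac{C\beta_K}{\alpha}\qquad\text{for all }K.$$

Given $N$ and a positive nondecreasing schedule with $\beta_k=o(k)$, take $\alpha=\min\{1,\sqrt{\beta_1/(CN)}\}$. The resulting MDP does not depend on $K$, and RLSVI has linear regret on it.

The construction turns commitment against the agent. One cell is rarely visited, so its sampled value swings widely. The swing is propagated backward, so the agent's first choice reveals it. The environment then offers the cell only to agents who have revealed that they will decline it. These offers fill the buffer while the cell stays unexplored. Agents with a high draw keep paying for an action that appears to lead to the cell but almost never does.

The horizon of this MDP is a very large constant. The theorem concerns (3), and makes no claim about the modified recursion of Chen et al. (2025), which also has a bonus, a cap and averaging with earlier estimates.

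## A Comparison Table

The table gives leading terms for $\epsilon=0$, without logarithms.

| Algorithm | Agents | Setup | Exploration | Regret |
|---|---|---|---|---|
| Russo (2019) | 1 | Tabular | Noise propagated by planning | $H^3S^{3/2}\sqrt{AK}$ |
| Tiapkin et al. (2023); Agrawal et al. (2025) | 1 | Tabular | Largest of several draws | $\sqrt{H^5SAK}$ |
| Dong et al. (2019) | 1 | Aggregated | Bonus | $\sqrt{H^5\Gamma K}$ |
| Chen et al. (2025), as stated | $N$ | Aggregated | Bonus and noise | $H^{5/2}\Gamma\sqrt{KN}$ |
| RLSVI, Theorem 3 | $N$ | Aggregated | Noise propagated by planning | Linear in $K$ |
| Rule (P), Theorem 2 | $N$ | Aggregated | One zero-mean draw | $H^2\sqrt{\Gamma KN}$ |
| Rule (C), Theorem 2 | $N$ | Aggregated | One zero-mean draw | $H^4\Gamma\sqrt{KN}$ |

## B Proofs for the Upper Bounds

Assume $\epsilon\le1$, since otherwise the bounds are trivial. Put
$$\zeta=\frac1{HT},\qquad\epsilon'=\epsilon+\zeta,\qquad B=H^3\Gamma N+H^2\sqrt T.$$
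The symbol $\lesssim$ hides absolute constants and powers of $\iota$.

**Truncation.** If one of an agent's Gaussians for a period exceeds $L$ in absolute value, replace all its Gaussians for that period by zero. With probability at least $1-\delta/2$ this never happens, so it suffices to analyze the modified algorithm. All draws are now $O(H\iota^{3/2})$ in absolute value.

**Cells.** For a cell $\gamma$ of period $h$, let $\theta(\gamma)$ be the largest value of $Q_h^*$ in it. Define
$$q(\gamma)=\theta(\gamma)-(H-h+1)\epsilon',\qquad d=(q-\mu)^+\le H,\qquad e=(\mu-q)^+\le3H.$$
A table is *covered* if $d(\gamma)\le\kappa\sigma(\gamma)$ for every cell.

**Visits.** Number the trajectories $i=1,\dots,T$ in episode order. Reveal them one at a time, and reveal the noise of a period when the agent reaches it. For trajectory $i$ in period $h$, we use the following notation.

- $\mu_{ih},\sigma_{ih},d_{ih},e_{ih}$ are the entries of the chosen cell, and $X_{ih}$ is its draw.
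- $w_{ih}=X_{ih}-\mu_{ih}$ and $z_{ih}=\sigma_{ih}-\kappa w_{ih}\in[0,2\sigma_{ih}]$.
- $g_{ih}=V_h^*(s_{ih})-Q_h^*(s_{ih},a_{ih})$.
- $\Delta_{ih}=r_{ih}+V^*_{h+1}(s_{i,h+1})-Q_h^*(s_{ih},a_{ih})$.

All of these are zero at $h=H+1$. A bar denotes conditional expectation just before the noise of the period is revealed. A prime refers to the next period of the same trajectory, so the recorded sample is $(y,z')=(r+X',z')$. Set
$$f_{ih}=\bar X_{ih}+\bar d_{ih}-V_h^*(s_{ih})+(H-h+1)\epsilon'+\zeta,$$
$$F_h=\sum_if_{ih},\qquad W_h=\sum_i\bar w_{ih},\qquad W=\sum_hW_h,\qquad A_h=\sum_i\sigma_{ih}.$$
For a closed batch $D$ of size $n_D$, let
$$\operatorname{err}(D)=\Big|\sum_D\Delta\Big|+\Big|\sum_D(X'-\bar X')\Big|.$$

**Concentration.** We use two standard martingale inequalities. If $|x_j|\le R$ and the conditional means are nonpositive, then on every interval of indices
$$\sum x_j\le C\Big(\sqrt{\iota\textstyle\sum x_j^2}+R\iota\Big).\tag{4}$$
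This follows from $\exp(u-u^2)\le1+u$ for $|u|\le1/2$, applied to $u=\lambda x_j$, with a union bound over dyadic $\lambda$ and over intervals. If $0\le x_j\le R$, then
$$\sum x_j\le2\sum\mathbb E[x_j\mid\text{past}]+CR\iota.\tag{5}$$

We apply these to $O(H\Gamma)$ sequences of length at most $HT$. All applications hold together with probability at least $1-\delta/2$, and we work on that event. A batch is an interval in the sequence of visits to its cell, so (4) applies to it. When a conditional mean is nonpositive only for covered tables, we multiply the term by the indicator that the current table is covered.

### B.1 Proof of Main Result: Theorem 2

By Lemma 7, every table is covered. By Lemma 8, the regret and every $F_h$ are then at most
$$7.4\Big(2\epsilon HT+W+\sum_D\operatorname{err}(D)\Big)+\widetilde O(B).\tag{6}$$
By Lemma 6, each period has $\lesssim H\Gamma$ closed batches.

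**Rule (C).** Within one period, Cauchy–Schwarz gives $\sum_D\sqrt{n_D}\lesssim\sqrt{H\Gamma T}$. By (4), $\operatorname{err}(D)\lesssim H\sqrt{n_D}$, so the sum over all periods is $\lesssim H^{5/2}\sqrt{\Gamma T}$. Lemma 6 gives
$$A_h\lesssim\sum_{D\text{ in period }h}\big(\sqrt{H^5\Gamma n_D}+H^3\Gamma N\big)+H^2\Gamma N\lesssim H^3\Gamma\sqrt T+H^4\Gamma^2N.$$
Since $w_{ih}\le L\sigma_{ih}$, (4) gives $W_h\lesssim A_h+H\sqrt T$. Substituting in (6) proves (2).

**Rule (P).** Let
$$\Xi=\sum_D\big(\operatorname{err}(D)+\beta\sqrt{n_Dv_D}+\beta H\big),$$
and let $\Xi_h$ be the part from period $h$. Put $Z_h=\sum_iz_{ih}\ge0$. By (4), Lemma 6 and rule (P),
$$Z_h+\kappa W_h\le A_h+\widetilde O(H\sqrt T),\qquad A_h\le\Big(1+\frac2H\Big)(Z_{h+1}+\Xi_h)+\widetilde O(H^2\Gamma N).$$
Each $W_h$ is nonnegative by Lemma 4. Unrolling the recursion for $Z_h+\kappa\sum_{j\ge h}W_j$ gives $W\lesssim\Xi+B$ and $A_h\lesssim\Xi+B$. Write $M=\Xi+B+\epsilon HT$. By (4) and (6),
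$$F_h,\quad A_h,\quad\sum_i\bar\sigma_{ih}\ \lesssim\ M.\tag{7}$$

We next bound
$$\mathcal V=\sum_{i,h}\Big(\Delta^2+(X'-\bar X')^2+z'^2+(y-\theta)^2\Big),$$
where $\theta$ belongs to the visited cell.

For the first term, shift the period index along one trajectory:
$$\mathbb E\sum_h\Delta_h^2\le\mathbb E\sum_h\big[V_h^*(s_h)^2-(Q_h^*(s_h,a_h)-r_h)^2\big]\le2H\,\mathbb E\sum_h(g_h+r_h)\le4H^2.$$
The last step uses $\mathbb E\sum_hg_h\le H$. By (5), $\sum\Delta^2\lesssim H^2T+H^3$.

For the second and third terms, Lemma 4 bounds the conditional variance of $X'$ by $\sigma_{\max}\bar\sigma'+\zeta$, and $z'^2\le4\sigma_{\max}\sigma'$. By (5) and (7), they contribute $\lesssim H^2M$.

For the last term, write
$$y-\theta=(Q^*-\theta)+\Delta+(X'-\bar X')+(\bar X'-V^*(s')).$$
The first summand has size at most $\epsilon$. The last has size $\lesssim H$, and also at most $f'+\bar\sigma'+H\epsilon'$, because $f'\ge0$ by Lemma 5 and $d\le\sigma$. Its squares therefore sum to $\lesssim H^2M$.

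Altogether, $\mathcal V\lesssim H^2T+H^2M$. Now $n_Dv_D\le\sum_D((y-\theta)^2+z'^2)$. Apply (4) to $\operatorname{err}(D)$, and Cauchy–Schwarz to the $\lesssim H^2\Gamma$ batches:
$$\Xi\lesssim\sqrt{H^2\Gamma\mathcal V}+H^3\Gamma\lesssim H^2\sqrt{\Gamma T}+H^3\Gamma+\sqrt{H^4\Gamma M}.$$
The last term, including its logarithmic factor, is at most $M/100+\widetilde O(H^4\Gamma)$. More generally, for any fixed power $\iota^m$ and constant $C$, it is at most $M/(C\iota^m)+\widetilde O(H^4\Gamma)$. Choose this factor to absorb the one hidden in $W\lesssim\Xi+B$. Solving for $\Xi$ gives
$$W+\Xi\le\frac{\epsilon HT}{50}+\widetilde O\big(H^2\sqrt{\Gamma T}+H^4\Gamma+H^3\Gamma N\big).$$
Since $7.4\,(2+1/50)<15$, substituting in (6) proves (1). ∎

### B.2 Lemmas for the Upper Bounds

**Lemma 4 (Maximization bias).** *Fix a table and a state. Let $I$ be the chosen cell, let $a$ be any available cell, and put $b_a=\bar X-\mu(a)$. Then $b_a\ge0$, $\bar w\ge0$, and*
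$$\kappa\sigma(a)\,\mathbb P(I\ne a)\le\frac{b_a+\zeta}3,\qquad\kappa\bar w\le\frac{2(b_a+\zeta)}3,\qquad\operatorname{Var}X\le\mathbb E\,\sigma(I)^2+\zeta.$$

*Proof.* Consider untruncated noise first. The case of one available cell is immediate, so assume there are at least two. Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function, and let $\psi(t)=\mathbb E(t-\xi)^+$. Then
$$\psi(t)=\varphi(t)\int_0^\infty u\exp(tu-u^2/2)\,du,\qquad\Phi(t)=\varphi(t)\int_0^\infty\exp(tu-u^2/2)\,du.$$

For $t\ge-L$, restricting the first integral to $u\le1/L$ gives $\psi(t)\ge\varphi(t)/(9L^2)=3\kappa\varphi(t)$. The ratio $\psi/\Phi$ is the mean of an exponential family with parameter $t$, so it increases in $t$. It is at least $3\kappa$ at $-L$, because $\Phi(-L)\le\varphi(L)$. For $t<-L$, both $\varphi$ and $\Phi$ are at most $\rho=\exp(-L^2/2)$. Hence
$$3\kappa\max\{\varphi(t),\Phi(t)\}\le\psi(t)+\rho\qquad\text{for all }t.\tag{8}$$

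Write $X_j$ for the draw of cell $j$. Let $M_j$ be the largest draw among the other available cells, and let $t_j=(M_j-\mu(j))/\sigma(j)$. Then
$$b_a=\mathbb E(M_a-X_a)^+=\sigma(a)\,\mathbb E\psi(t_a),\qquad\mathbb P(I\ne a)=\mathbb E\Phi(t_a).$$
By (8), $3\kappa\sigma(a)\mathbb P(I\ne a)\le b_a+\rho\sigma_{\max}$.

Next,
$$\bar w=\sum_j\sigma(j)\,\mathbb E\big[\xi(j)\mathbf 1\{\xi(j)>t_j\}\big]=\sum_j\sigma(j)\,\mathbb E\varphi(t_j).$$
Apply (8) at $t_a$ for $j=a$, and at $-t_j$ for $j\ne a$. In the latter case,
$$\sigma(j)\,\mathbb E\psi(-t_j)=\mathbb E(X_j-M_j)^+\le\mathbb E\big[(X-X_a)\mathbf 1\{I=j\}\big],$$
and the right-hand sides sum to $b_a$. Thus $3\kappa\bar w\le2b_a+\rho\Gamma\sigma_{\max}$.

The Gaussian Poincaré inequality, $\operatorname{Var}X\le\mathbb E\|\nabla_\xi X\|^2$, gives $\operatorname{Var}X\le\mathbb E\sigma(I)^2$.

By Cauchy–Schwarz, truncation changes the quantities in the statement by at most $\operatorname{poly}(H,\Gamma,L)\exp(-L^2/4)$. For large $C_0$, these errors and the terms in $\rho$ are absorbed by $\zeta$. Truncated noise has mean zero, so $b_a\ge0$. Finally, given that no truncation occurs, the coordinates are independent and symmetric, and $\mathbf 1\{I=j\}$ increases in $\xi(j)$. Hence $\bar w\ge0$. ∎

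**Lemma 5 (One step).** *If the table is covered, then $f_{ih}\ge0$. Moreover, given the past and a visit to $\gamma$, both $y+d'$ and $y+\kappa z'$ have mean at least $q(\gamma)$.*

*Proof.* Let $a$ be the cell of an optimal action at a state $s$ of period $h$. Since $d(a)\le\kappa\sigma(a)$, Lemma 4 gives
$$\bar X+\bar d\ge\mu(a)+b_a+d(a)-d(a)\mathbb P(I\ne a)\ge\mu(a)+d(a)-\zeta,$$
$$\bar X+\kappa\bar z\ge\mu(a)+b_a+\kappa\sigma(a)-\kappa\sigma(a)\mathbb P(I\ne a)-\kappa^2\bar w\ge\mu(a)+\kappa\sigma(a)-\zeta.$$
Both right-hand sides are at least
$$q(a)-\zeta\ge V_h^*(s)-(H-h+1)\epsilon'-\zeta.$$
This proves $f_{ih}\ge0$.

Now apply these bounds in period $h+1$, where they are trivial if $h=H$, and average over the transition. Both means are at least $Q_h^*(s_{ih},a_{ih})-(H-h)\epsilon'-\zeta\ge q(\gamma)$. ∎

**Lemma 6 (Counting).** *Each cell closes at most $J=3H\iota$ batches. Attach a number $x\in[0,R]$ to every estimate of period $h$, including the initial ones. Let $x_i$ belong to the estimate used by visit $i$, and $x(D)$ to the estimate produced by batch $D$. After any episode,*
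$$\sum_ix_i\le\Big(1+\frac2H\Big)\sum_Dn_D\,x(D)+3H\Gamma NR.$$

*Proof.* The batch sizes $0=n_0,n_1,\dots$ of a cell satisfy
$$(1+1/H)n_j<n_{j+1}\le(1+1/H)n_j+N.$$
The first inequality gives the bound $J$.

Estimate $j$ is used $n_{j+1}$ times, or at most $(1+1/H)n_j$ times if it is the latest. The excess $(n_{j+1}-(1+2/H)n_j)^+$ vanishes once $n_j\ge HN$. Before that, it is at most $n_{j+1}-n_j$. These terms telescope to at most $3HN$ per cell. ∎

**Lemma 7 (Coverage).** *Under either rule, every table is covered.*

*Proof.* A cell with $\sigma=\sigma_{\max}$ satisfies $d\le H=\kappa\sigma$. In particular, the initial table is covered. Suppose all tables so far are covered, and consider a batch $D$ of size $n$ that has just closed. We may assume its new noise level is below $\sigma_{\max}$. Since $q\le H$, the new mean satisfies $d(D)\le(q-\operatorname{avg}y)^+$.

*Rule (P).* By Lemma 5, (4) applies to $x=q-y-\kappa z'$, with $R=O(H\iota^{3/2})$. Write $m=\operatorname{avg}x$, so that $\sum x^2\le2nv+nm^2$. If $m>0$, then
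$$nm\le C\sqrt{2\iota nv}+C\sqrt{\iota n}\,m+CR\iota.$$
When $n\ge4C^2\iota$, the middle term can be absorbed on the left. Otherwise $m\le R\le4C^2R\iota/n$. In all cases, $m\le\kappa\beta(\sqrt{v/n}+H/n)$. Therefore $q-\operatorname{avg}y\le\kappa\sigma$.

*Rule (C).* Apply (4) to $q-y-d'$. Every batch $E$ closed so far satisfies
$$d(E)\le\operatorname{avg}_Ed'+\frac b{\sqrt{n_E}},\qquad b=O(H\iota^{5/2}).\tag{9}$$
For $u>0$, let $G_h=\sum_i(d_{ih}-(H-h+1)u)^+$, summed over the visits so far. By (9), convexity, and $n_E(b/\sqrt{n_E}-u)\le b^2/(4u)$,
$$n_E\big(d(E)-(H-h+1)u\big)^+\le\sum_E\big(d'-(H-h)u\big)^++\frac{b^2}{4u}.$$
Lemma 6 now gives
$$G_h\le\Big(1+\frac2H\Big)\Big(G_{h+1}+\frac{\Gamma Jb^2}{4u}+3H^2\Gamma N\Big).$$
Hence $G_h=O(H\Gamma Jb^2/u+H^3\Gamma N)$ for all $h$.

Let $h$ be the period of $D$. By (9), $d(D)\le b/\sqrt n+Hu+G_{h+1}/n$. Taking $u=b\sqrt{\Gamma J/n}$ yields
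$$d(D)\le O(\iota^3)\big(\sqrt{H^5\Gamma/n}+H^3\Gamma N/n\big)\le\kappa\sigma.\qquad∎$$

**Lemma 8 (Regret decomposition).** *If every table is covered, the regret and every $F_h$ are at most (6).*

*Proof.* For the chosen cell, $X+d=w+q+e$ and $\theta\le V^*-g+\epsilon$. Therefore
$$f_{ih}+\bar g_{ih}\le\bar e_{ih}+\bar w_{ih}+\epsilon'.\tag{10}$$

Consider a batch $D$. By Lemma 4, $r+\bar X'\ge0$. So even after projection, the new mean is at most
$$\operatorname{avg}(r+\bar X')+|\operatorname{avg}(X'-\bar X')|.$$
The definition of $f'$ gives $r+\bar X'\le q+\epsilon+\Delta+f'$. Since $f'\ge0$,
$$n_D\,e(D)\le\sum_Df'+n_D\epsilon+\operatorname{err}(D).\tag{11}$$

By (4), $\sum_i\bar e_{ih}\le\sum_ie_{ih}+\widetilde O(H\sqrt T)$. Put $S_h=F_h+\sum_{j\ge h}\sum_i\bar g_{ij}$. Combining (10), (11) and Lemma 6 gives
$$S_h\le\Big(1+\frac2H\Big)\Big(S_{h+1}+2T\epsilon'+W_h+\sum_{D\text{ in period }h}\operatorname{err}(D)+\widetilde O(B/H)\Big).$$
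Since $S_{H+1}=T\zeta\le1$ and $(1+2/H)^H<7.4$, every $S_h$ is at most (6).

Finally, the regret of trajectory $i$ and $\sum_h\bar g_{ih}$ have the same mean given the earlier trajectories, and both lie in $[0,H^2]$. By (4), $\mathrm{Regret}(K)\le S_1+\widetilde O(H^2\sqrt T)$. ∎

## C Proofs for the Lower Bound

The notation here is independent of Appendix B.

**The MDP.** Let $q=10^{-5}$, $\eta=10^{-10}$ and $\rho_j=(j+1)/3$ for $j=0,1,2$. Period 1 has one state and one cell, which leads uniformly to $\mathsf S,\mathsf S_0,\mathsf S_1,\mathsf S_2$. The next four periods are as follows. Spare actions duplicate listed ones.

| Period | State | Cells | Next state |
|---|---|---|---|
| 2 | $\mathsf S$ | $a_0,a_1,a_2$ | After $a_j$: $\mathsf D_j$ with probability $\rho_j$, else $\mathsf O_3$ |
| 2 | $\mathsf S_j$ | $a_j$ | $\mathsf D_1$ with probability $\rho_j$, else $\mathsf O_3$ |
| 3 | $\mathsf D_0,\mathsf D_1,\mathsf D_2$ | $d$ | $\mathsf U,\mathsf U',\mathsf A$, respectively |
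| 3 | $\mathsf O_3$ | $o_3$ | $\mathsf O_4$ |
| 4 | $\mathsf U,\mathsf U'$ | $u$ | $\mathsf B,\mathsf O_5$, respectively |
| 4 | $\mathsf A$ | $u,g$ | After $u$: $\mathsf O_5$. After $g$: $\mathsf E$ with probability $q$, else $\mathsf O_5$ |
| 4 | $\mathsf O_4$ | $o_4$ | $\mathsf O_5$ |
| 5 | $\mathsf B$ | $x,o_5$ | Corridor of the chosen cell |
| 5 | $\mathsf E$ | $x,y$ | Corridor of the chosen cell |
| 5 | $\mathsf O_5$ | $o_5$ | Corridor of $o_5$ |

Each of $x,y,o_5$ has its own deterministic corridor of $\ell-1$ further states, each with its own cell. Thus $H=\ell+4$. The nonzero rewards are
$$r(a_0)=r(o_5)=1,\qquad r(a_1)=1-10\eta,\qquad r(g)=q.$$
Then $Q^*$ equals $0$ on $x$ and $y$. It equals $1$ on $o_5$ and on all cells of periods 3 and 4, and $1+r(a_j)$ on $a_j$. So the aggregation is exact.

**Scales.** Dividing (3) by $\alpha$, we may take $\alpha=1$ and variance parameter $\sigma_k^2=\beta_k/\alpha^2$. We choose a large constant $\Lambda$, then a large $\ell$, and then require $\sigma_1^2/N$ to be large. Below, $c$ and $C$ may depend on $\Lambda$, but not on $\ell$.

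In episode $k$, write $\sigma=\sigma_k$, $t=N(k-1)$ and $\tau=\tau_k=\ell\sigma^2/\Lambda^2$. Call the episode *$j$-mature* if $t\ge2^j\tau$. Since $\tau_k$ is nondecreasing, a $(j+1)$-mature episode is preceded by at least $t/2-N\ge t/3$ trajectories from $j$-mature episodes.

**Weights.** Let $n(\cdot)$ count earlier visits, and let $\lambda(\gamma)=n(\gamma)/(n(\gamma)+\nu)$, with $0/0=0$. We name the following weights in (3):

- $\hat\rho_j$ is the total weight that $a_j$ gives to $\mathsf D_0,\mathsf D_1,\mathsf D_2$.
- $\hat s$ is the weight that $d$ gives to $\mathsf A$.
- $\hat p$ is the weight that $u$ gives to $\mathsf B$.
- $\hat q$ is the weight that $g$ gives to $\mathsf E$.

**Good event.** With probability at least $0.9$, the following hold at all times.

(G1) For each state and cell of periods 2–5, the number $n$ of visits and the sum $P$ of their conditional probabilities satisfy $P/2-10\le n\le2P+10$. The same holds for visits to $x$ made in 2-mature episodes.

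(G2) For an absolute constant $m_0$, each of $\hat\rho_j,\hat q$ is within $\eta/4$ of $\rho_j,q$ once its cell has $m_0$ visits.

For (G1), apply the maximal inequality to the nonnegative supermartingales $\exp(n-2P)$ and $\exp(P/2-n)$. For (G2), apply Hoeffding's inequality to the independent branch outcomes of each cell, and sum over counts.

All probabilities below are conditional on a history on which (G1) and (G2) have held so far.

**Sampled values.** The variables $Q(x)$, $Q(y)$ and $\Omega=Q(o_5)$ are independent Gaussians with means $0$, $0$ and $\lambda(o_5)$. A corridor with count $n$ gives variance $v(n)=\frac{\sigma^2}{n+1}\sum_{j<\ell}\lambda^{2j}$. Since $\lambda^{2j}\ge1/8$ for $j\le n$,
$$\frac{\sigma^2}8\min\Big\{1,\frac\ell{n+1}\Big\}\le v(n)\le\frac{\sigma^2\ell}{n+1}.\tag{12}$$

Put $X=Q(x)-\Omega+1$, $Y=Q(y)-\Omega+1$ and $F(\gamma)=Q(\gamma)-\Omega$. Let $w(\gamma)$ be the noise term in (3). For cells of periods 2–4, define
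$$e(\gamma)=w(\gamma)-(1-\lambda(\gamma))(\Omega+r(\gamma))+(q-\hat q)\mathbf 1\{\gamma=g\}.$$
Then (3) becomes
$$\begin{aligned}
F(u)&=e(u)+\hat p\,(X-1)^+,\\
F(g)&=e(g)+\hat q\max\{X,Y\},\\
F(d)&=e(d)+(\lambda(d)-\hat s)F(u)+\hat s\max\{F(u),F(g)\},\\
F(a_j)&=r(a_j)+\hat\rho_jF(d)+e(a_j)+(\lambda(a_j)-\hat\rho_j)\big(e(o_3)+\lambda(o_3)e(o_4)\big).
\end{aligned}\tag{13}$$
Call $a_0,a_1,a_2,d,u,o_3,o_4$ the *common* cells. A draw is *calm* if $|e(\gamma)|\le\eta$ for all seven.

### C.1 Proof of Main Result: Theorem 3

We show by induction that, at the start of every episode $k$,
$$n(x)\le5\tau_k.\tag{14}$$

Suppose (14) held in all earlier episodes. Those that were not 2-mature contain at most $4\tau_k+N$ trajectories.

Let $p_i$ be the probability that trajectory $i$ visits $g$, and let $m_i$ be the value of $n(g)$ at the start of its episode. For large $\ell$, Lemmas 11 and 12 show that a trajectory in an earlier 2-mature episode visits $x$ with probability at most
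$$C\,p_i\exp(-cm_i/\sigma_k^2).$$
By (G1), $m_i\ge\frac12\sum_{j\le i}p_j-N-10$. Since $\sigma_k^2\ge N+10$, these probabilities sum to at most
$$C\int_0^\infty\exp\Big(-\frac{cs}{2\sigma_k^2}\Big)ds\le C\sigma_k^2.$$
By (G1) again, $n(x)\le4\tau_k+C\sigma_k^2$. As $C$ does not depend on $\ell$, this proves (14) for large $\ell$.

By Lemma 10, every trajectory in a 1-mature episode now visits $\mathsf A$ with probability at least $1/16$. After $K$ episodes, (G1) gives at least $(NK-2\tau_K-N)/32-10$ such visits. Each comes from a policy that chooses $a_2$ at $\mathsf S$, and so has regret at least $1/4$. Restoring the factor $\alpha$ and fixing the constants proves the theorem. ∎

### C.2 Lemmas for the Lower Bound

**Lemma 9 (The first choice reveals the draw).** *In a 0-mature episode, $\operatorname{Var}\Omega\le10\Lambda^2$, each common cell has $n\ge t/10$, and every cell of periods 2–4 satisfies*
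$$\mathbb P(|e(\gamma)|>\eta)\le C\exp(-cn(\gamma)/\sigma^2).\tag{15}$$
*The draw is calm with probability at least $0.999$. For a calm draw, the choice at $\mathsf S$ obeys*
$$|F(d)|\le2\eta\ \Rightarrow\ a_0\text{ is chosen}\ \Rightarrow\ F(d)\le64\eta,$$
$$F(d)\ge5\ \Rightarrow\ a_2\text{ is chosen}\ \Rightarrow\ F(d)\ge1/2.$$

*Proof.* Through the states $\mathsf S_j$, every policy visits each common cell, and $o_5$, with probability at least $1/4$. By (G1), their counts are at least $t/10\ge\tau/10$. Then (12) bounds $\operatorname{Var}\Omega$.

Each $e(\gamma)$ is Gaussian, with variance at most $2\sigma^2/(n(\gamma)+1)$. By (G2), its mean has size at most $\eta/2$ once $n(\gamma)$ exceeds an absolute constant. This proves (15), with smaller counts absorbed by $C$. For common cells, $n/\sigma^2\ge\ell/(10\Lambda^2)$, which gives the probability of calm.

For a calm draw, (13) gives $|F(a_j)-r(a_j)-\hat\rho_jF(d)|\le3\eta$. Also $\hat\rho_{j+1}-\hat\rho_j\ge1/4$ and $\hat\rho_2-\hat\rho_0\le1$. Comparing the three values gives the implications. ∎

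**Lemma 10 (Both routes stay in use).** *In a 1-mature episode, $\hat p\ge10q$. If (14) also holds, each agent visits $\mathsf A$ with probability at least $1/16$. In a 2-mature episode before which (14) has always held, $\hat s\ge1/200$.*

*Proof.* In a 0-mature episode, consider the independent events
$$Q(x)\le0,\qquad Q(y)\le0,\qquad\Omega\ge1,\qquad w(g)+q-\hat q\le\eta.$$
For large $\sigma$, their probabilities are at least $0.5$, $0.5$, $0.4$ and $0.4$. For the third, $1-\mathbb E\Omega$ is at most $1/\sigma$ standard deviations. For the fourth, use (G2) if $n(g)\ge m_0$, and $\operatorname{Var}w(g)\ge\sigma^2/m_0$ otherwise.

So, with probability at least $1/32$, all four hold and the draw is calm. Then $X,Y\le0$ and $e(g)\le\eta$. By (13), $|F(d)|\le2\eta$, so $a_0$ is chosen. Thus $\mathsf B$ is visited with probability at least $1/384$. In a 1-mature episode, (G1) gives $n(\mathsf B)\ge t/2304-10$, and so $\hat p\ge10^{-4}=10q$.

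Under (14), inequality (12) gives $\operatorname{Var}Q(x)\ge\Lambda^2/48$. Also $\mathbb EX\ge0$. For large $\Lambda$, with probability at least $1/4$, the draw is calm and $X\ge1+12\cdot10^4$. Then $F(u)\ge12-\eta$ and $F(d)\ge5$, so $a_2$ is chosen. Thus $\mathsf A$ is visited with probability at least $1/16$.

In a 2-mature episode, (G1) then gives $n(\mathsf A)\ge t/96-10$, and so $\hat s\ge1/200$. ∎

In the last two lemmas, the episode is 2-mature, (14) has held up to and including it, and $m=n(g)$.

**Lemma 11 (Visits to $x$ are rare).** *Each agent visits $x$ with probability at most $C\exp(-cm/\sigma^2)$.*

*Proof.* We may assume $m\ge m_0$, so that $q/2\le\hat q\le2q$. By Lemma 9 and $m\le t$, it suffices to show that a calm draw with $|e(g)|\le\eta$ never leads to $x$.

A visit through $\mathsf B$ requires the choice $a_0$ and $X\ge1$. But then $F(g)\ge q/2-\eta$ and $F(u)\ge-\eta$. Hence $F(d)\ge q/400-2\eta>64\eta$, which contradicts Lemma 9.

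A visit through $\mathsf E$ requires the choice $a_2$, together with $F(g)\ge F(u)$ and $X\ge Y$. If $X\ge2$, then
$$F(u)\ge5qX-\eta>2qX+\eta\ge F(g),$$
which is impossible. So $X<2$, and $F(u)\le F(g)\le4q+\eta$. Hence $F(d)<1/2$, which again contradicts Lemma 9. ∎

**Lemma 12 (Visits to $g$ are less rare).** *Each agent visits $g$ with probability at least $c\exp(-Cm/(\ell\sigma^2))$.*

*Proof.* Let $R=10\Lambda$ and $R'=2(R+2002)/q$. Consider these independent events:

- $|\Omega|\le R$;
- $|w(\gamma)|\le\eta/2$ for every common cell;
- $Q(x)\le-R$;
- $w(g)\ge0$ if $m\ge m_0$, and $w(g)\ge R'$ otherwise;
- $Q(y)\ge R+R'$.

Each of the first four has probability at least $c$. This uses Lemma 9, the bound $\operatorname{Var}Q(x)\ge\Lambda^2/48$, and large $\sigma$. Since $n(y)\le m$, inequality (12) and the Gaussian bound $\mathbb P(\xi\ge s)\ge c\exp(-s^2)$ give the last event probability at least $c\exp(-Cm/(\ell\sigma^2))$.

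On their intersection, the draw is calm, $X\le1$ and $Y\ge R'$. Thus $|F(u)|\le\eta$. In both cases for $m$,
$$F(g)\ge qR'/2-R-2=2000.$$
By (13) and Lemma 10, $F(d)\ge5$. An agent that reaches $\mathsf S$, which has probability $1/4$, therefore chooses $a_2$, arrives at $\mathsf A$, and chooses $g$. ∎
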